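# A Short Convergence Proof for Optimal Nonlinear Associative Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Poggio (1975) computes the polynomial mapping of degree $k$ that best associates two finite sets of real vectors by correcting one degree at a time, in cyclic order. His main theorem asserts that the estimators converge, that the limit is optimal in the least squares sense, and that it is unique up to a term which does not affect the error. This paper proves all three assertions for arbitrary finite real data, with no rank condition. The corrections tend to zero by Pythagoras' theorem. Some finite affine combination of them therefore vanishes, and the same combination of the estimators is the limit. The proof needs no compactness argument, eigenvalues, contraction estimate or convergence theorem for products of projections.

## 1. Introduction

Let the columns $x^1,\dots,x^n$ of $X\in\mathcal M(r,n)$ be key vectors, and let the columns of $Y\in\mathcal M(m,n)$ be the signals to be recalled. The problem is to solve

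$$Y=L_0+L_1(X)+L_2(X,X)+\dots+L_k(X,\dots,X) \tag{1.1}$$

in the least squares sense, where $L_h$ is $h$-linear and acts on each key separately. Poggio (1975), adapting a scheme of Katzenelson and Gould (1962), fits the current residual by a term of degree $0$, then by one of degree $1$, and so on up to $k$, and repeats. His Theorem 4.2 states that this process converges to an essentially unique optimal estimator.

The difficulty is the convergence of the coefficients. The original proof shows that the errors converge, in its Eq. (4.8), and passes to the limit of the coefficients in Eq. (4.9) without further argument. An argument is needed, because terms of different degrees can cancel on the keys. The optimal estimators then fill an unbounded affine space, and the error does not detect motion parallel to it.

Complete proofs are available under other names, since the scheme is the block Gauss–Seidel method, called backfitting in statistics. Keller (1965) and Buja, Hastie and Tibshirani (1989) deduce the convergence of the powers of the iteration matrix from a descent property. Ansley and Kohn (1994) give a geometric proof based on Halperin's (1962) theorem on products of projections; for a short proof of that theorem see Netyanun and Solmon (2006). Another route sums the lengths of the steps by means of a uniform contraction estimate, as in the recent and much more general work of Park (2026, Lemma 3.2).

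The proof given here writes the limit directly as an affine combination of finitely many iterates. Such combinations are familiar from minimal polynomial extrapolation (Cabay and Jackson, 1976), where they serve to compute a limit. Here they prove that the limit exists.

Section 2 describes a single correction. Section 3 contains a lemma on affine iterations, and Section 4 proves the theorem. Section 5 compares the argument with earlier ones. Apart from elementary linear algebra, only the defining equations of the generalized inverse are used; they are stated in the Appendix.

The notation is as follows. $\mathcal M(p,q)$ is the space of real $p\times q$ matrices, $A^*$ is the transpose of $A$, and $A^\dagger$ is its generalized inverse. Orthogonality refers to $\langle A,B\rangle=\operatorname{tr}(AB^*)$, and $|A|^2=\langle A,A\rangle$ is the quantity which Poggio denotes by $\|A\|$. An *affine combination* is a finite linear combination whose real weights, of either sign, sum to $1$.

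## 2. The Optimal Correction of One Degree

For $h\ge1$ let $C_h\in\mathcal M(r^h,n)$ have as its $j$-th column the $h$-fold tensor product $x^j\otimes\dots\otimes x^j$. The term of degree $h$ in (1.1) is then $L_hC_h$, with $L_h$ in $U_h=\mathcal M(m,r^h)$.

For $h=0$ put $C_0=I$, and let $L_0$ range over a fixed subspace $U_0$ of $\mathcal M(m,n)$. Poggio's Eq. (2.1) corresponds to the matrices whose rows are all equal. The usual constant term corresponds to the matrices whose columns are all equal. Both choices are covered.

An *estimator* is an element $L=(L_0,\dots,L_k)$ of the finite-dimensional space $U=U_0\times\dots\times U_k$. Its residual is

$$E(L)=Y-\sum_{h=0}^kL_hC_h, \tag{2.1}$$

and its error is $|E(L)|^2$. The *correction of degree $h$* for a residual $E$ is $B_hE\in U_h$, where the linear maps $B_h$ are

$$B_0E=\text{the orthogonal projection of }E\text{ on }U_0,\qquad B_hE=EC_h^\dagger\quad(h\ge1). \tag{2.2}$$

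These are the corrections of Poggio's Eqs. (2.1) and (2.11).

**Lemma 2.1**

*For any $E\in\mathcal M(m,n)$, the correction $\Delta=B_hE$ satisfies*

$$E-\Delta C_h\ \perp\ KC_h\quad\text{for all }K\in U_h, \tag{2.3}$$

$$\Delta=B_h(\Delta C_h). \tag{2.4}$$

*Proof:* For $h=0$ both are properties of an orthogonal projection. For $h\ge1$ write $C=C_h$. By (A.1) and (A.4), $C^\dagger CC^*=(CC^\dagger C)^*=C^*$. Hence $(E-\Delta C)C^*=0$, which gives (2.3). By (A.2), $\Delta CC^\dagger=EC^\dagger CC^\dagger=\Delta$, which is (2.4). ∎

Taking $K=\Delta$ in (2.3) shows how much a correction lowers the error:

$$|E|^2-|E-\Delta C_h|^2=|\Delta C_h|^2. \tag{2.5}$$

## 3. Affine Iterations with Vanishing Steps

A sequence whose steps tend to zero need not converge. It does converge if it is generated by an affine map in finite dimension.

**Lemma 3.1**

*Let $F$ be an affine map of a finite-dimensional real vector space into itself, and let $z_{N+1}=Fz_N$ for $N\ge0$. If the steps $d_N=z_{N+1}-z_N$ tend to zero, then $z_N$ converges to a fixed point of $F$.*

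*Proof:* The affine combinations of $d_0,d_1,\dots$ form a translate of a linear subspace. This set is closed, the dimension being finite, so it contains $\lim d_N=0$. Thus for some $p$ and some weights $c_j$,

$$\sum_{j=0}^pc_jd_j=0,\qquad\sum_{j=0}^pc_j=1. \tag{3.1}$$

Put $z=\sum_jc_jz_j$. Affine maps preserve affine combinations, so $Fz-z=\sum_jc_jd_j=0$. Consequently $z=F^Nz=\sum_jc_jz_{N+j}$ for every $N$, and

$$z-z_N=\sum_{j=0}^pc_j\,(z_{N+j}-z_N)\longrightarrow0, \tag{3.2}$$

because each bracket is a sum of at most $p$ of the steps $d_N,d_{N+1},\dots$ ∎

## 4. The Iteration Method

A *sweep* carries out the replacements

$$L_h\leftarrow L_h+B_hE(L),\qquad h=0,1,\dots,k, \tag{4.1}$$

one after another, each with the current residual. Every replacement is an affine map of $U$, so a sweep is an affine map $F:U\to U$. Starting from any $L^{(0)}\in U$, put $L^{(N+1)}=FL^{(N)}$. Poggio's algorithm is the case $L^{(0)}=0$, in which $L_h^{(N)}$ is the sum of the first $N$ corrections of degree $h$.

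**Theorem 4.1** (Poggio, 1975, Theorem 4.2)

*For all real matrices $X\in\mathcal M(r,n)$ and $Y\in\mathcal M(m,n)$, every degree $k$ and every starting estimator:*

a) *the estimators $L^{(N)}$ converge, coefficient by coefficient, to an estimator $\hat L$;*

b) *$\hat L$ has the least error among all estimators in $U$;*

c) *an estimator $L$ has the least error if and only if $\sum_h(L_h-\hat L_h)C_h=0$. In particular, any two limits of the iteration differ by an estimator which vanishes on the keys, and so does not affect the error.*

*Proof:* a) Let $D^{(N)}=L^{(N+1)}-L^{(N)}$. A sweep changes each component once, so $D_h^{(N)}$ is the correction of degree $h$ made in that sweep. By (2.5) it lowers the error by $|D_h^{(N)}C_h|^2$. The error is never negative, and therefore

$$\sum_{N\ge0}\sum_{h=0}^k|D_h^{(N)}C_h|^2\le|E(L^{(0)})|^2. \tag{4.2}$$

Hence $D_h^{(N)}C_h\to0$, and (2.4) gives $D_h^{(N)}=B_h(D_h^{(N)}C_h)\to0$. By Lemma 3.1, $L^{(N)}$ converges to some $\hat L$ with $F\hat L=\hat L$.

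b), c) Since $F\hat L=\hat L$, every correction in a sweep started at $\hat L$ is zero, and the residual equals $E(\hat L)$ throughout. By (2.3) with $\Delta=0$, $E(\hat L)$ is orthogonal to $KC_h$ for every $h$ and every $K\in U_h$. Thus, for any estimator $L$,

$$|E(L)|^2=|E(\hat L)|^2+\Big|\sum_{h=0}^k(L_h-\hat L_h)C_h\Big|^2. \tag{4.3}$$

Both assertions follow. ∎

The estimators reached in the middle of a sweep have the same limit, since the corrections tend to zero.

Poggio takes the $h$-linear mappings to be symmetric, and the iteration respects this. By (A.2) and (A.3), $C_h^\dagger=C_h^\dagger C_h^{\dagger*}C_h^*$. For $h\ge1$, each row of a correction is therefore a linear combination of the symmetric tensors $x^j\otimes\dots\otimes x^j$. From a symmetric start, such as $0$, all iterates and their limit are symmetric. The limit, being optimal in $U$, is then optimal among the symmetric estimators.

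## 5. Comparison with Earlier Proofs

The shortest other proof I know is the standard contraction argument for cyclic projections in finite dimension. Let $S$ be the space of all outputs $\sum_hL_hC_h$, and let $T$ be the linear map by which a sweep acts on residuals. The steps are:

I) Split the residual along $S$ and $S^\perp$. Check that $T$ respects the splitting and that the corrections depend only on the part in $S$.

II) Use the case of equality in (2.5) to show that $|TE|<|E|$ for nonzero $E\in S$.

III) Use compactness of the unit sphere to obtain a uniform contraction factor $q<1$ on $S$.

IV) Bound the corrections of the $N$-th sweep by a multiple of $q^N$, and sum the geometric series.

V) Verify that the limit is optimal.

The present proof keeps V) and replaces II) by the sum (4.2). Steps I), III) and IV) are all replaced by the single relation (3.1). No invariant subspace or rate has to be found, and the existence of an optimal estimator comes out as a conclusion.

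The other routes also require more. A spectral proof must locate the eigenvalues of the iteration matrix and exclude nontrivial Jordan blocks at the eigenvalue $1$. Halperin's theorem gives convergence of the residuals, and a further argument is needed to recover the coefficients when terms of different degrees can cancel.

Several ingredients are borrowed. The use of Pythagoras' theorem in (4.2) is the one in Kakutani's lemma (see Netyanun and Solmon, 2006), and (4.3) is the usual least squares identity. The statement of Lemma 3.1 can also be derived from the Jordan form, and I claim no novelty for it. Obtaining a fixed point from the closedness of the range of $F-I$ is standard (see, for example, Moursi, 2016, Corollary 6.5). What I have not found elsewhere is the proof (3.1)–(3.2) and its use for this iteration. Its point is to take the fixed point inside the affine hull of the orbit, which forces it to be the limit.

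The closest published result I know is Theorem 3.3 of Bauschke, Lukens and Moursi (2016). It says that all orbits of a nonexpansive affine map of a Hilbert space, assumed to have a fixed point, converge if and only if their steps all tend to zero. It does not apply directly, since a sweep can increase Euclidean distances between coefficients. For instance, with $m=r=n=k=1$, $X=1$, $Y=0$ and $U_0=\mathbb R$, the sweep is $(L_0,L_1)\mapsto(-L_1,L_1)$, which fixes $(0,0)$ and sends $(0,1)$ to $(-1,1)$. Lemma 3.1 assumes finite dimension, but it needs neither nonexpansiveness nor a known fixed point.

## 6. Conclusion

For finite data, the convergence of Poggio's iteration rests on two facts: a sweep is an affine map, and its steps tend to zero. The proof also gives a formula for the limit. Finitely many of the steps $D^{(j)}$ have a vanishing affine combination, and for any such weights $c_j$,

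$$\hat L=\sum_{j=0}^pc_jL^{(j)}.$$

In exact arithmetic, the optimal estimator is therefore determined by finitely many sweeps, as in minimal polynomial extrapolation.

Some of the longer proofs yield more, namely a geometric rate or convergence of the residuals in infinite dimension. Neither is part of Poggio's theorem, and neither is claimed here.

## Appendix

Penrose (1955) proved that for every real matrix $C$ there is exactly one real matrix $C^\dagger$ such that

$$CC^\dagger C=C, \tag{A.1}$$

$$C^\dagger CC^\dagger=C^\dagger, \tag{A.2}$$

$$(CC^\dagger)^*=CC^\dagger, \tag{A.3}$$

$$(C^\dagger C)^*=C^\dagger C. \tag{A.4}$$

This result is needed to define the algorithm, and it is the only cited result used in the proof.
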